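# The Audited Pruning Learning Automaton: Recovery From Unannounced Changes With an Asymptotically Optimal Worst-Case Slowdown

Claude

*Autonomous unpublished manuscript*

***Abstract*— Learning automata (LA) that discard inferior actions converge quickly, but they fail if a discarded action later becomes optimal. We determine what the ability to recover costs. Consider Environments $d$ with $R$ actions, binary rewards, a unique optimal action, and reward probabilities in $[\eta,1-\eta]$, for a fixed $\eta\in(0,1/4]$. From a fresh start, the best expected time to reach accuracy $1-\delta$ is known to be asymptotic to $T^*(d)\ln(1/\delta)$ as $\delta\to0$. We ask for a machine that, from *every* internal state and in every such Environment, pursues the optimal action with probability $1-\delta$ after $\rho$ times as many iterations. In the limit $\delta\to0$, we prove that the smallest possible $\rho$ is $(1+o(1))\ln R$ as $R\to\infty$. Suppose further that the first convergence must be within a factor $a>1$ of optimal, and that suboptimal actions may take at most a fraction $\epsilon$ of the iterations in the long run. The answer then becomes $(1+o(1))\ln R/\min\{\epsilon,1-1/a\}$. The upper bound comes from a new scheme, the audited pruning automaton (APA). For sufficiently small $\delta$, a second scheme attains the optimal worst-case order even under adversarial drift, provided that one action keeps a positive margin over the others.**

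***Index Terms*— Action elimination, best-arm identification, convergence analysis, learning automata (LA), nonstationary Environments.**

## I. Introduction

A learning automaton tries actions one at a time and uses the responses of a random Environment to find the action that is rewarded most often [2]. Such machines are usually compared by starting them afresh in a stationary Environment and counting the iterations needed to reach a given accuracy.

Omslandseter *et al.* [1] made this comparison for their hierarchical discretized pursuit automaton (HDPA). The pruning scheme of [3] needed fewer iterations than the HDPA. They observed, however, that its speed comes from shrinking the action set, and that it can lose the best actions when the Environment is nonstationary [1, Sec. V-F]. The HDPA also stops updating once it has converged, so it cannot follow a later change either.

### A. Goal of This Article

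This comparison raises two questions about all LA. How quickly can a machine recover from a change of which it is not told? Must a machine that is fast in the stationary comparison be fragile?

We call $\rho$ the *recovery ratio* of a scheme if its recovery time, from any state and in any Environment, is at most $\rho$ times the optimal fresh-start time. We require the first convergence to take at most $a$ times that optimum. We also require the long-run frequency of the optimal action to be at least $1-\epsilon$, which plays the role of the convergence threshold in [1].

For reward probabilities in $[\eta,1-\eta]$ with a unique maximum, and in the limit of high accuracy, we prove that the best recovery ratio $\rho^*$ satisfies

$$\frac{\ln R-4}{\min\{\epsilon,\,1-1/a\}}\ \le\ \rho^*\ \le\ \frac{\ln R+C\eta^{-1}(\ln R)^{5/6}}{\min\{\epsilon,\,1-1/a\}}. \tag{1}$$

Here $R\ge3$, $0<\eta\le1/4$, $a>1$, and $C$ is an absolute constant.

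The choice $a=\infty$, $\epsilon=1$ removes both side conditions and leaves a factor asymptotic to $\ln R$. At the other extreme, a scheme whose first convergence is asymptotically optimal has no finite recovery ratio. The conflict noticed in [1] therefore affects every automaton.

### B. Organization of This Article

Section II reviews earlier work. Section III gives the model and the APA, and Section IV bounds its recovery time. Section V proves the lower bounds and (1). Section VI treats drifting Environments, and Section VII concludes.

## II. Strategies for Speed and Recovery in LA

### A. From Pursuit to Pruning

Pursuit schemes move probability toward the action with the best reward estimate; their history is surveyed in [1]. Pruning schemes stop trying inferior actions altogether [3], [4]. Garivier and Kaufmann [5] determined the optimal expected fresh-start time at high accuracy, and attained it with their Track-and-Stop algorithm. This optimum is our benchmark.

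### B. Harmonic Allocations

When a stationary experiment must end after a prescribed number of iterations, a factor of order $\ln R$ is known to appear. Successive Rejects [7] gives the action of rank $j$ a share proportional to $1/j$, and Abbasi-Yadkori *et al.* [8] use such shares without discarding actions. Carpentier and Locatelli [9] showed that the logarithm is necessary in that setting; see also [10].

We borrow the harmonic shares and the quantity $H_2$ from [7], and the device of promoting one action of a graded Environment from [9]. Our problem has no prescribed budget. Its difficulty is that the beginning of the relevant data is unknown.

### C. Changing Environments

Allesiardo *et al.* [11] combine elimination with random resets. Auer *et al.* [12] record the gaps of eliminated actions, retest these actions, and restart on finding a discrepancy. The APA follows this general pattern. The guarantees of [12], like the recent ones of [13], concern cumulative regret. The idea of hiding a change in a rarely tried action appears in the lower bound of [14]. Identification with shifting means is studied in [15].

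Asking for recovery from every state is Dijkstra's notion of self-stabilization [16]. To our knowledge, the optimal recovery time has not been determined before.

### D. Contributions and Roadmap

One could run a pruning scheme in parallel with many restart periods. The slowdown is then the number of periods, which grows without bound as the gaps shrink, even for fixed $R$. Our contributions are as follows.

1) We propose the APA and bound its recovery time explicitly, whenever $\delta$ is below an inverse power of the Environment's hardness (Theorem 4).
2) We prove a lower bound for all automata and every $\delta<1/2$ (Theorem 5).
3) We obtain the trade-off (1), with its leading constant (Theorem 6).
4) For small $\delta$, we attain the optimal worst-case order under drift that preserves the margins of the optimal action (Theorem 7).

## III. Description of the APA

### A. Model and Notation

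An Environment is a vector $d\in[0,1]^R$, $R\ge2$, with a unique largest entry $d_*$. Action $i$ returns $1$, a Reward, with probability $d_i$, and returns $0$ otherwise, independently of the past. For $0<\eta\le1/4$, let $\mathcal D_\eta$ be the set of Environments in $[\eta,1-\eta]^R$.

An automaton has countably many states, which may include a clock or a record of past responses. At each iteration it tries an action and updates its state, possibly at random. Every state specifies a *pursued action* $J\in\{1,\dots,R,\emptyset\}$. The initial state has $J=\emptyset$, meaning "not yet converged."

The *recovery time* $T_\delta(d)$ is the least $t$ such that, from every starting state,

$$\Pr\{J\ne *\text{ after }t'\text{ iterations in }d\}\le\delta\qquad\text{for all }t'\ge t.$$

It is infinite if there is no such $t$. It suffices to check $t'=t$, since one can condition on the state at time $t'-t$. The definition covers any sequence of earlier Environments.

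Let $\gamma_i=d_*-d_i$, and let $\gamma_{(1)}\le\dots\le\gamma_{(R-1)}$ be the positive gaps. Write $\mathrm{kl}$ for the Bernoulli relative entropy, and put

$$H=\sum_{i\ne*}\frac1{2\gamma_i^2},\qquad H_2=\max_j\frac{j}{2\gamma_{(j)}^2},\qquad h=\frac1{2\gamma_{(1)}^2},\qquad \ell=\ln\frac1\delta .$$

Then $(R-1)/2\le H_2\le H\le(1+\ln R)H_2$.

For $d\in\mathcal D_\eta$, let $V=\sum_{i\ne*}1/\mathrm{kl}(d_i,d_*)$. Let $T^*(d)$ be the infimum of $\sum_i n_i$ over nonnegative vectors $n$ such that $\sum_i n_i\,\mathrm{kl}(d_i,d_i')\ge1$ for every Environment $d'\in(0,1)^R$ with a different optimal action.

We use four known facts.

**(F1)** $2(x-y)^2\le \mathrm{kl}(x,y)\le (x-y)^2/(2v)$, where $v$ is the minimum of $z(1-z)$ between $x$ and $y$.

**(F2)** The mean $\bar x$ of $n$ independent responses of action $i$ satisfies $\Pr\{n\,\mathrm{kl}(\bar x,d_i)>u\}\le2e^{-u}$. This is Chernoff's bound.

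**(F3)** [6, Lemma 1] Run an automaton from the same starting distribution in $d$ and $d'$, both in $(0,1)^R$. Let $N_i$ count the trials of $i$ up to an almost surely finite stopping time, and let $E$ be an event determined by that time. Then
$$\sum_i \mathbb E_d[N_i]\,\mathrm{kl}(d_i,d_i')\ge\mathrm{kl}\big(\mathrm{Pr}_d(E),\mathrm{Pr}_{d'}(E)\big).$$

**(F4)** [5] In every Environment in $(0,1)^R$, Track-and-Stop errs with probability at most $\delta$, and its expected stopping time is $(1+o(1))T^*(d)\ell$ as $\delta\to0$. No procedure with this error guarantee has a smaller leading constant.

For $d\in\mathcal D_\eta$ we have

$$2\eta H\le V\le T^*(d)\le(\sqrt H+\sqrt h)^2. \tag{2}$$

The first inequality follows from (F1). For the second, raising $d_i$ just above $d_*$ forces $n_i\ge1/\mathrm{kl}(d_i,d_*)$. For the third, take $u=\sqrt{H/h}$, $n_*=(1+u)h$ and $n_i=(1+1/u)/(2\gamma_i^2)$. If $d'_i\ge d'_*$, then by (F1) and Cauchy–Schwarz the actions $i$ and $*$ contribute at least $2\gamma_i^2/(1/n_*+1/n_i)\ge1$.

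### B. Structure of the APA

The APA operates in *runs*. Within a run, a *Pruner* shrinks an active set $A$, and an *Auditor* checks the Pruner's decisions.

An active action has *rank* $|A|$. A pruned action keeps as its rank the size of $A$ just before its removal. An action is *ahead* of a pruned action $i$ if its rank is smaller. If $i$ has rank $j$, the same $j-1$ actions are ahead of it for the rest of the run.

*Parameters:* The APA takes an integer $M\ge4$ and the error level $\delta$. Put

$$\theta=\frac1M,\qquad k=2M^2,\qquad L=\frac{k\ell}{k-1},$$
$$r(n)=\sqrt{\frac L{2n}},\qquad \pi(j)=\max\{1,M(j-k)\}.$$

Each pruned action $i$ carries a *certificate* $(c_i,\Gamma_i)$, where $c_i$ is ahead of $i$ and $\Gamma_i>0$. It asserts that

$$d_{c_i}-d_i\ge\Gamma_i\qquad\text{and}\qquad d_i-d_b\le\theta\Gamma_i\ \text{ for every }b\text{ ahead of }i. \tag{3}$$

A starting state may contain any records, timers, ranks and certificates of this format, with $|A|\ge2$. In particular, its certificates may be false.

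### C. Concept of the APA

The two halves of (3) work together. If the optimal action carries a large $\Gamma_*$, the first half is easy to refute. If it carries a small $\Gamma_*$, the second half can be tested against every action ahead of it, and few of these can be overestimated at once.

The Auditor raises an alarm on much weaker evidence than the Pruner needs. It therefore spends almost all its samples on not missing a change. A false alarm only wastes one run, which is cheap compared with auditing when $R$ is large.

**Algorithm 1: The APA**

Every $M$th iteration belongs to the Pruner, and the others belong to the Auditor. They keep separate records.

1) **Pruner.** A *round* tries every active action once. Let $x_i(n)$ be the mean response of $i$ over the last $n$ recorded rounds. At the end of a round, while some $n$ satisfies
$$\max_{b\in A}x_b(n)-\min_{b\in A}x_b(n)\ge(2M+2)\,r(n),$$
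remove a minimizer $i$ from $A$, let $c_i$ be a maximizer, and set $\Gamma_i=2Mr(n)$. If one action remains, issue a *verdict*: set $J$ to that action and restart.

2) **Auditor.** Each action has a nonnegative integer timer. A *cycle* begins by increasing all timers by one. Every action whose timer is then at least $\pi(\text{its rank})$ is tried once, and its timer is set to zero. Empty cycles take no iterations.

   Let $y_i(n)$ be the mean of the last $n$ recorded audit responses of $i$. At the end of a cycle, raise an *alarm* and restart if some pruned $i$ and some $n$, for which the means are defined, satisfy
$$y_{c_i}(n)-y_i(n)<\Gamma_i-2\theta r(n) \tag{4}$$
or
$$y_i(n)-y_b(n)>\theta\Gamma_i+2\theta r(n)\quad\text{for some }b\text{ ahead of }i. \tag{5}$$

3) **Restart.** Make all actions active, erase all records and certificates, reset the timers, and begin a new round and a new cycle. Keep $J$.

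The initial state is a restart with $J=\emptyset$.

## IV. Proof of Recovery

Fix an Environment, an arbitrary state at time $0$, and a horizon $t\ge1$ such that

$$5Rt^2\le e^{L/k}. \tag{6}$$

In particular, $L\ge k$. In Theorems 2 and 3, a claim that something happens within a given number of iterations applies whenever those iterations lie within the horizon.

### A. Concentration Property

Give each action two independent streams of $t$ responses, one for the Pruner and one for the Auditor, read in order after time $0$. A *window* is a block of consecutive entries of one stream. A window of action $i$ with length $n$ and mean $\bar x$ is *deviant* if $|\bar x-d_i|>\theta r(n)$.

*Theorem 1:* With probability at least $1-\delta$, both of the following hold.

(i) Every window satisfies $\mathrm{kl}(\bar x,d_i)\le L/n$, and hence $|\bar x-d_i|\le r(n)$.

(ii) The audit streams together do not contain $k$ pairwise disjoint deviant windows.

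*Proof:* A stream has at most $t^2$ windows. By (F2), statement (i) fails with probability at most $4Rt^2e^{-L}$.

By (F1) and (F2), a given window is deviant with probability at most $2e^{-\theta^2L}=2e^{-2L/k}$. Disjoint windows are independent, so (ii) fails with probability at most $(2Rt^2e^{-2L/k})^k\le e^{-L}$.

The total is at most $5Rt^2e^{-L}\le e^{-L+L/k}=\delta$. ■

We call this event $\mathcal G$. The rest of this section argues deterministically on $\mathcal G$.

### B. Pruning Property

A run is *clean* if it begins with a restart at or after time $0$.

*Theorem 2:* The following hold on $\mathcal G$.

(a) From any time at which $*$ is active, the run ends or $*$ is pruned within $19M^3HL$ iterations.

(b) In a clean run, all certificates are true and $*$ is never pruned.

(c) At most $k-1$ clean runs end in an alarm.

*Proof:* (a) Completing the current round takes at most $R$ Pruner iterations. Let $n_i=\lceil(2M+4)^2L/(2\gamma_i^2)\rceil$. If $*$ and $i$ both take part in $n_i$ further rounds, then
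$$x_*(n_i)-x_i(n_i)\ge\gamma_i-2r(n_i)\ge(2M+2)r(n_i).$$
The pruning loop cannot then end with both active. So, while $*$ is active, $i$ takes part in at most $n_i$ further rounds.

In each round, $*$ is tried no more often than the other active actions together. The number of Pruner iterations is therefore at most
$$R+2\sum_{i\ne*}n_i\le18M^2HL+3R\le19M^2HL,$$
using $2M+4\le3M$ and $R\le4H$. Multiplying by $M$ gives (a).

(b) Suppose that $i$ is pruned on the basis of $n$ rounds. By Theorem 1(i), $d_{c_i}-d_i\ge2Mr(n)=\Gamma_i>0$, so $i\ne*$. Since $i$ is a minimizer, $d_i-d_b\le2r(n)=\theta\Gamma_i$ for every remaining active $b$. This is (3).

(c) When (3) is true, each of (4) and (5) implies that one of its two windows is deviant. Different runs use disjoint audit responses, so Theorem 1(ii) applies. ■

### C. Audit Property

Let $G=(1+6\theta)^2H_2$. If $d\in\mathcal D_\eta$, let $G$ instead be the smaller of this number and $(1+15\theta/\eta)V$.

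*Theorem 3:* On $\mathcal G$, from any time at which $*$ is a pruned action, the run ends within
$$(G+38\theta H_2)L\ln R+5M^5HL$$
iterations, whatever the certificate of $*$ may be.

*Proof:* Let $j$ be the rank of $*$, and put
$$U=\lceil(MG+16H_2)L\rceil+MR.$$
We first show that the run cannot survive $U$ complete further cycles. Suppose that it does, and put $n=\lfloor U/\pi(j)\rfloor\ge1$ and $r=r(n)$.

The action $*$ and those ahead of it are each tried at least once in any $\pi(j)$ consecutive cycles. After the $U$th cycle, their last $n$ audit responses therefore form windows. Write $y_b=y_b(n)$.

Since (4) fails for $*$ and $d_{c_*}<d_*$, we have $\Gamma_*\le2r+2\theta r\le3r$. Since (5) also fails,

$$y_*\le y_b+5\theta r\qquad\text{for every }b\text{ ahead of }*. \tag{7}$$

*Case 1: $j\le k$.* Here $n=U$. By (7), any $b$ ahead of $*$ has $\gamma_b\le2r+5\theta r\le4r$. Hence $H_2\ge1/(32r^2)=U/(16L)$, contrary to the choice of $U$.

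*Case 2: $j>k$.* Here $nM(j-k)>U-MR\ge MGL$, so

$$n(j-k)>GL. \tag{8}$$

At most $k-1$ of the $j-1$ windows of the actions ahead are deviant. By (7), at least $j-k$ actions $b\ne*$ therefore satisfy

$$y_*\le d_b+6\theta r,\qquad\text{and hence}\qquad\gamma_b\le(1+6\theta)r. \tag{9}$$

The definition of $H_2$ now gives $n(j-k)\le(1+6\theta)^2H_2L$.

If $d\in\mathcal D_\eta$, fix such a $b$, and let $z$ be the point of $[d_b,d_*]$ nearest to $y_*$. Then $\mathrm{kl}(z,d_*)\le\mathrm{kl}(y_*,d_*)\le L/n$ and $z-d_b\le6\theta r$. On $[d_b,d_*]$, the derivative of $\mathrm{kl}(\cdot,d_*)$ has absolute value at most $\gamma_b/(\eta(1-\eta))\le2\gamma_b/\eta$. Thus, by (9),
$$\mathrm{kl}(d_b,d_*)\le\frac Ln+\frac{12\theta(1+6\theta)r^2}{\eta}\le\Big(1+\frac{15\theta}\eta\Big)\frac Ln .$$
Summing reciprocals over these actions gives $n(j-k)\le(1+15\theta/\eta)VL$. With either definition of $G$, we have contradicted (8).

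It remains to count iterations. Ranks do not increase during a run. In the at most $U$ further cycles, action $i$ is therefore tried at most $1+U/\pi(j_i)$ times, where $j_i$ is its rank when the last of these cycles begins. The $m$th smallest rank is at least $m$, so
$$\sum_i\frac1{\pi(j_i)}\le\sum_{m=1}^R\frac1{\pi(m)}\le k+\theta(1+\ln R).$$
Since $R+1\le6H_2\le\theta H_2L$, we have $\theta U\le(G+17\theta H_2)L$. Including the cycle already in progress, the Auditor uses at most
$$N=2R+(G+17\theta H_2)L\,(\ln R+2M^3+1)$$
iterations. These span at most $(1+2\theta)N+2$ iterations in all.

Finally, $G\le6.25H_2$ gives $(1+2\theta)(G+17\theta H_2)\le G+38\theta H_2\le16H$. The terms without $\ln R$ then sum to at most $16(2M^3+1)HL+3R+2\le5M^5HL$. ■

### D. Recovery Time of the APA

*Theorem 4:* Let $d$ be any Environment, and let $B=(1+60/M)H_2$. If $d\in\mathcal D_\eta$, one may instead take $B=\big(1+35/(\eta M)\big)T^*(d)$. Put
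$$t=\big\lceil(B\ln R+45M^5H)L\big\rceil .$$
If (6) holds, then $T_\delta(d)\le t$. More precisely, from any state, with probability at least $1-\delta$, some clean run issues a verdict by time $t$ and all verdicts of clean runs up to time $t$ name $*$.

*Proof:* Work on $\mathcal G$. By Theorems 2(a) and 3, the run in progress at time $0$ ends within
$$19M^3HL+(G+38\theta H_2)L\ln R+5M^5HL$$
iterations.

All later runs are clean. By Theorem 2, each lasts at most $19M^3HL$ iterations, each verdict names $*$, and one of the first $k$ of these runs ends in a verdict.

Now $19M^3(k+1)\le40M^5$. Moreover, $G+38\theta H_2\le B$. For the first choice of $B$, this follows from $(1+6\theta)^2\le1+21\theta$. For the second, it follows from (2). The correct verdict is therefore issued by time $t$, and $J=*$ at time $t$. ■

Since $t$ grows linearly in $L$, condition (6) holds for every fixed $d$ once $\delta$ is small enough.

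With $M=4$, the bound is $O(H_2\ell\ln R)$. This is the order that Successive Rejects [7] guarantees at high accuracy when both the beginning and the end of the experiment are known.

With $M=\max\{4,\lceil(\ln R)^{1/6}\rceil\}$, inequality (2) gives, for every $d\in\mathcal D_\eta$ and an absolute constant $C$,

$$\limsup_{\delta\to0}\frac{T_\delta(d)}{T^*(d)\,\ell}\le\ln R+\frac C\eta(\ln R)^{5/6}. \tag{10}$$

## V. Comparison With All Other LA

### A. The Hard Environments

Let $R\ge3$, fix an integer $p\ge4$, and put $g_j=p^{-2}(j/R)^p$. In the Environment $d^0$, action $j$ has reward probability $1/2-g_j$, so action $1$ is optimal. For $3\le j\le R$, obtain $d^j$ from $d^0$ by raising action $j$ to $1/2+pg_j$. All these Environments belong to $\mathcal D_{1/4}$.

Let $I_j=\mathrm{kl}(1/2-g_j,\,1/2+pg_j)$. By (F1),
$$2g_j^2\le I_j\le\frac{2(p+1)^2g_j^2}{1-4/p^2}.$$
In $d^j$, action $i\ne j$ has gap $pg_j\big(1+(i/j)^p/p\big)$. Thus $2p^2g_j^2\,h(d^j)\le1$, and
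$$2p^2g_j^2\,H(d^j)\le\int_0^\infty\frac{dx}{(1+(x/j)^p/p)^2}=jp^{1/p}\int_0^\infty\frac{du}{(1+u^p)^2}\le jp^{1/p}\Big(1+\frac1p\Big).$$
By (2),

$$T^*(d^j)\,I_j\le\kappa_p(1+\sqrt j)^2,\qquad\text{where }\ \kappa_p=\frac{p^{1/p}(1+1/p)^3}{1-4/p^2}. \tag{11}$$

Note that $\kappa_p\to1$ as $p\to\infty$. Finally, put
$$S_R=\sum_{j=3}^R\frac1{(1+\sqrt j)^2}\ \ge\ \sum_{j=3}^R\Big(\frac1j-\frac2{j^{3/2}}\Big)\ \ge\ \ln R-4 .$$

### B. A Lower Bound at Every Accuracy

The *exploration rate* of an automaton in $d$ is the upper limit, as $n\to\infty$, of the expected fraction of suboptimal trials among the first $n$ iterations from the initial state.

*Theorem 5:* Let $0<\delta<1/2$. If an automaton has $T_\delta(d^0)<\infty$ and exploration rate at most $\epsilon\in(0,1]$ in $d^0$, then some $j\ge3$ satisfies
$$T_\delta(d^j)\ge\frac{S_R}{\kappa_p\,\epsilon}\;T^*(d^j)\,\mathrm{kl}(\delta,1-\delta).$$

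*Proof:* We may assume that every $t_j=T_\delta(d^j)$ is finite. Run the automaton in $d^0$ up to a time $u\ge T_\delta(d^0)$, and continue for $t_j$ iterations in either $d^0$ or $d^j$. The event $J=j$ then has probability at most $\delta$ in the first case, and at least $1-\delta$ in the second.

By (F3), in $d^0$ the expected number of trials of $j$ during these iterations is at least $\mathrm{kl}(\delta,1-\delta)/I_j$. In particular, $t_j\ge1$.

For each $j$, tile the time axis with intervals of length $t_j$. Adding the resulting long-run frequencies gives
$$\sum_{j=3}^R\frac{\mathrm{kl}(\delta,1-\delta)}{t_jI_j}\le\epsilon .$$
If the claim failed for every $j$, then (11) would make this sum exceed $\epsilon$. ■

Theorems 4 and 5 meet without taking $\delta\to0$ for fixed $R$. Choose $M$ as in (10) and $p=M$, and consider the Environments in $\mathcal D_\eta$ whose gaps are at least $p^{-2}R^{-p}$. They include $d^0$ and all the $d^j$. They also satisfy (6) once $\ell$ exceeds a constant multiple of $(\ln R)^{3/2}$, with the constant depending on $\eta$. In that range, the two worst-case ratios agree up to a factor $1+o(1)$ as $R\to\infty$, taking $\epsilon=1$.

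### C. The Trade-Off Between Speed and Recovery

A *scheme* is a family of automata indexed by $\delta$. Let $\tau$ be the first time at which $J\ne\emptyset$, starting from the initial state. Each of the following conditions is required for every $d\in\mathcal D_\eta$.

1) *Recovery ratio $\rho$:* $\limsup_{\delta\to0}T_\delta(d)/(T^*(d)\ell)\le\rho$.
2) *Start-up ratio $a$:* $\limsup_{\delta\to0}\mathbb E[\tau]/(T^*(d)\ell)\le a$, and $\Pr\{J\ne*\text{ at time }\tau\}\le\delta$ for all sufficiently small $\delta$. The value $a=\infty$ imposes no condition.
3) *Exploration rate $\epsilon$:* the exploration rate in $d$ is at most $\epsilon$ for all sufficiently small $\delta$.

*Theorem 6:* Let $R\ge3$, $\eta\in(0,1/4]$, $a\in(1,\infty]$ and $\epsilon\in(0,1]$, and put $s=\min\{\epsilon,1-1/a\}$. Let $\rho^*$ be the infimum of the recovery ratios of schemes with start-up ratio $a$ and exploration rate $\epsilon$. Then
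$$\frac{S_R}s\le\rho^*\le\frac{\ln R+C\eta^{-1}(\ln R)^{5/6}}s .$$
A scheme with start-up ratio $1$ has no finite recovery ratio.

*Proof of the upper bound:* For $\delta<s$, put $s'=s-\delta$. Give iteration $u$ to the APA of (10), with error level $\delta/2$, whenever $\lfloor s'u\rfloor>\lfloor s'(u-1)\rfloor$.

While $J=\emptyset$, give the other iterations to Track-and-Stop, also with error level $\delta/2$, and let its answer set $J$. Once $J\ne\emptyset$, abandon Track-and-Stop and use these iterations to try $J$. A verdict of the APA always sets $J$.

Any $n$ consecutive iterations contain at least $s'n-1$ iterations of the APA. Theorem 4 therefore gives the claimed recovery ratio. For small $\delta$, the exploration rate is at most $s'+\delta\le\epsilon$.

For small $\delta$, the first answer is wrong with probability at most $\delta$, by (F4) and Theorem 4. When $a<\infty$, Track-and-Stop receives at least a fraction $1/a$ of the iterations up to any time before $\tau$. By (F4), the scheme has start-up ratio $a$.

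*Proof of the lower bound:* Consider a scheme with a finite recovery ratio $\rho$. Letting $\delta\to0$ and then $p\to\infty$ in Theorem 5 gives $\rho\ge S_R/\epsilon$. It remains to prove, for $1\le a<\infty$, that

$$\frac1a+\frac{S_R}\rho\le1. \tag{12}$$

This also proves the last assertion, because $S_R>0$.

Run the scheme in $d^0$, and let $N_j$ count the trials of action $j$ up to time $\tau$. Put $h_0=1/(2(g_2-g_1)^2)$ and $z_p=\sum_{j\ge3}(2/j)^{2p}$, so that $z_p\to0$ as $p\to\infty$. Since $(g_2-g_1)/(g_j-g_1)\le(2/j)^p$, we have $H(d^0)\le(1+z_p)h_0$. With (2) and $I_j\ge2g_j^2$, we obtain

$$T^*(d^0)\le4(1+z_p)h_0,\qquad\sum_{j\ge3}\frac1{I_j}\le z_ph_0. \tag{13}$$

First consider the two leading actions. Move their reward probabilities arbitrarily close to their midpoint, with action $2$ on top. Apply (F3) to the event that $J=1$ at time $\tau$, and use (F1). As $\delta\to0$,

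$$\mathbb E[N_1+N_2]\ge\big(4h_0(1-4/p^2)-o(1)\big)\ell. \tag{14}$$

Next fix $j\ge3$, and let $t_j=T_\delta(d^j)$. For an integer $u\ge0$, condition on a history up to time $ut_j$ in which $\tau>ut_j$. Let $q$ be the conditional probability that $\tau>(u+1)t_j$. If the Environment changed to $d^j$ at time $ut_j$, this probability would be at most $\delta$.

Apply (F3) with the stopping time $\min\{\tau,(u+1)t_j\}$, and use $\mathrm{kl}(q,q')\ge q\ln(1/q')-\ln2$. The conditional expected number of trials of $j$ between $ut_j$ and this stopping time is at least $(q\ell-\ln2)/I_j$.

Let $Q=\sum_{u\ge0}\Pr\{\tau>ut_j\}$. For small $\delta$, this is finite and at least $\mathbb E[\tau]/t_j$. Averaging over histories and summing over $u$ gives

$$\mathbb E[N_j]\ge\frac{(Q-1)\ell-Q\ln2}{I_j}\ge\frac{\ell-\ln2}{t_jI_j}\,\mathbb E[\tau]-\frac\ell{I_j}. \tag{15}$$

By (11), $t_jI_j\le(\rho+o(1))\kappa_p(1+\sqrt j)^2\ell$. Adding (14) and (15) over all actions, and using (13), yields
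$$\mathbb E[\tau]\ge\Big(4h_0\Big(1-\frac4{p^2}-\frac{z_p}4\Big)-o(1)\Big)\ell+\Big(\frac{S_R}{\kappa_p\rho}-o(1)\Big)\mathbb E[\tau].$$
Divide by $\mathbb E[\tau]$, which is at most $(a+o(1))\,4(1+z_p)h_0\ell$, and let $\delta\to0$:
$$1\ge\frac{1-4/p^2-z_p/4}{a(1+z_p)}+\frac{S_R}{\kappa_p\rho}.$$
Letting $p\to\infty$ proves (12). ■

## VI. Drifting Environments

The APA needs the Environment to be stationary after its last change. We now let the Environment choose its reward probabilities before every iteration, as an arbitrary function of the past. We require only that, after time $0$, a fixed action $*$ exceeds each other action $b$ by at least a fixed margin $\gamma_b>0$. The quantity $H$ is computed from these margins.

The following machine demotes actions instead of discarding them. It uses the move-to-rear operation of self-organizing lists [17], together with randomized comparisons as in [11].

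**Algorithm 2: The Move-to-Rear Automaton**

Let $K=\lceil\log_2R\rceil$, and fix a parameter $L\ge1$. Keep the actions in a list and pursue its first entry. At each iteration, do the following.

1) Choose $m\in\{1,\dots,K\}$ uniformly, and try an action $i$ chosen uniformly from the first $\min\{2^m,R\}$ entries.
2) Record a *duel* between $i$ and each other action $b$ among those entries. If $i$ was rewarded, then $i$ scores $+1$ and $b$ scores $-1$. Otherwise both score $0$.
3) While some action has a total score above $\sqrt{2nL}$ in its last $n$ recorded duels with some $b$, for some $n$, move $b$ to the rear and erase all duels involving $b$.

*Theorem 7:* Under the margin condition, from any state, Algorithm 2 pursues $*$ at time $t=\lceil8K(64HL+R)\rceil$ with probability at least $1-(Rt^2+1)e^{-L}$.

*Proof:* Call a duel *fresh* if it occurs after time $0$. Given the past, and given that the present iteration is a duel between $*$ and $b$, each of the two is tried with probability $1/2$. The score of $*$ thus has conditional mean at least $\gamma_b/2$.

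By Azuma's inequality and a union bound, the following holds except with probability $Rt^2e^{-L}$. For every $b$ and every block of $n$ consecutive fresh duels between $*$ and $b$ up to time $t$, the total score of $*$ is at least $n\gamma_b/2-\sqrt{2nL}$.

On this event, fresh duels alone never move $*$. Moreover, once $n_b=\lfloor32L/\gamma_b^2\rfloor+1$ fresh duels between $*$ and $b$ are on record, one of the two is moved.

Consider two consecutive stages, the first beginning at time $0$. Let $W$ be the set of actions not yet moved during the current stage. This set is a prefix of the list. The stage ends after the first iteration that leaves $*\notin W$ or $W=\{*\}$.

When the first stage ends, either $*$ or every other action has been moved. All recorded duels involving $*$ are therefore fresh, and $*$ is not moved again. The second stage consequently ends with $*$ at the front, where it stays.

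During a stage, call an iteration *useful* if $m=\lceil\log_2|W|\rceil$ and the action tried lies in $W\setminus\{*\}$. Since $2^m\le2(|W|-1)$ for this $m$, each iteration is useful with conditional probability at least $1/(2K)$.

A useful iteration records a duel between $*$ and the action tried. Each stage is thus over after at most $\sum_bn_b\le64HL+R$ useful iterations. By Chernoff's bound, the probability that fewer than $2(64HL+R)$ of the first $t$ iterations are useful, with the second stage still unfinished, is at most $e^{-(64HL+R)/2}\le e^{-L}$. ■

With $L=2\ell\ge1$, the error is at most $\delta$ whenever $Rt^2+1\le1/\delta$, and then $t=O(H\ell\ln R)$. On $\mathcal D_{1/4}$ we have $T^*\ge H/2$, by (2). Theorem 5 therefore shows that this order cannot be improved in the worst case, even without drift.

## VII. Conclusion

For reward probabilities bounded away from $0$ and $1$, and at high accuracy, guaranteed recovery from an unannounced change costs a worst-case factor of $(1+o(1))\ln R$ over the optimal fresh-start time. Pruning is compatible with this limit, provided that the pruning decisions are audited. Full fresh-start speed is not: for $R\ge3$, the best recovery ratio grows at least in proportion to $1/(1-1/a)$ as the start-up ratio $a$ decreases to $1$.

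The APA was designed to attain the leading constant. Its lower-order term is large, it stores the responses of the current run, and we make no claim about its performance in simulations. The optimal recovery time at a fixed, moderate accuracy remains open, as does the true second-order term in (1).
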